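# Half the Route: A Sharp Convergence Threshold for Flow with Convex Losses and a Short Global Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

The personalized federated learning algorithm Flow trains a global model through a per-instance mixture with its own fine-tuned copy. At inference it uses the local copy when the weight $q$ of the global model is below $1/2$. We ask how small $q$ can be before the global model may fail to converge. We consider models that are linear in their parameters and mixed at the output, with smooth convex losses, exact gradients, and a zero-loss model common to all clients. Let $T=\eta\beta K_1$ be the fine-tuning budget, where $\beta$ is the smoothness, $\eta\le 1/(6\beta)$ the step size and $K_1$ the number of fine-tuning steps. When the global training phase is short, for example a single step, the critical floor on $q$ that guarantees convergence for every router is
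$$\frac12-\frac{\pi^2}{4\log T}+O\!\left(\frac1{\log^2T}\right).$$
For any global phase no longer than fine-tuning, the critical floor lies between this value and $0.95$. Static routing below $\frac12-(\frac{\pi^2}2+o(1))/\log T$ can diverge exponentially on two strongly convex clients. For least squares with one small global step and unrestricted fine-tuning, the threshold drops to $(3-2\sqrt2)/4$.

## 1 Introduction

In Federated Learning (FL), clients train a shared global model without pooling their data [2]. Personalized FL also gives each client a model of its own. Flow, proposed by Panchal et al. [1], personalizes each instance. A client fine-tunes the global model and freezes the result. It then trains the global model through a mixture of the two, in which a router gives the global model weight $q(x)$ on input $x$.

The convergence bounds in [1] for the global model depend on the router only through averages of its output. They remain finite whenever the average weight is positive, which suggests that local routing only slows training down. The convex bounds, however, assume a step size that forces $T<1/12$. In that range fine-tuning barely moves the model.

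We study how far such guarantees extend to substantial fine-tuning. The obstruction is geometric and needs no data heterogeneity. Gradient descent can travel half-way around a minimizer and land on its opposite side. A mixture of the starting point and the landing point is then optimal although neither of them is, so the global model receives no gradient. We find the exact leading-order cost of this half turn. We then show that, when the global phase is short, per-instance routing creates no worse obstruction.

Our contributions, all for the convex model of Section 3, are as follows:

- We prove an $O(1/R)$ rate over $R$ rounds for every router whose weights exceed $\frac12-\frac{\pi^2}{4\log T}+O(\log^{-2}T)$, provided the global phase is short. A floor of $0.95$ suffices for any global phase no longer than fine-tuning. Without a common zero-loss model, the bounds have an additive term.
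- We construct a matching example in which the global model stalls, and a strongly convex example in which it diverges. Both work for every length of the global phase.
- We find the threshold $(3-2\sqrt2)/4$ for least squares with one small global step. We also show that, with one global step, an average weight close to $1$ does not prevent divergence, however small the step size.

## 2 Related Work

**Personalized Federated Learning.** APFL [3] mixes local and global models but trains the global model on its own loss, so the mixing weight cannot destabilize it. PFL-MoE [4] uses an input-dependent gate. The analyses of pFedGate [5] and pFedMoE [6] concern stationarity of gated training objectives. Zou et al. [7] optimize the weight for merging a federated and a local model. The closest work is [1], where one expert is recomputed from the other in every round. As printed, the step-size interval in its non-convex Theorem 4.1 is empty, so we compare with the convex theorem in its Appendix E.3. We know of no published routing threshold for this update.

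**Updates That Are Not Gradients.** Fallah et al. [8] and Charles and Konečný [9] quantify the bias of local update methods. Charles and Rush [10] exhibit cycles of FedAvg on non-convex losses. Stopping a gradient can cause divergence with linear models, as in Baird's example for temporal-difference learning [11]; see also [12]. Our least-squares example is in that spirit.

**Geometry of Gradient Descent.** Gradient curves of convex functions are self-contracted, yet they can spiral [13, 14]. Gupta et al. [15] bound their length and obtain a square-root-logarithmic bound for quadratics. Our length estimate uses a discrete form of the classical time-weighted energy inequality [16]. Planar turning and spiral constructions also appear in recent lower bounds on convergence rates [17, 18]. Our stalling example uses the interpolation theorem of Taylor et al. [19].

## 3 Our Setting

| Symbol | Meaning |
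|---|---|
| $M$, $R$ | Numbers of clients and rounds |
| $K_1$, $K_2$ | Fine-tuning steps and global steps per round |
| $\eta$, $\beta$ | Step size and smoothness |
| $\tau=\eta K_1$, $T=\beta\tau$ | Fine-tuning time and budget |
| $w$, $v$, $u_k$ | Global model, local model, client's copy of the global model |

**Federations.** Client $m$ has a distribution $\mathcal D_m$ of pairs $(x,y)$. The model $w$ predicts the vector $\Phi(x)w$. The loss $\ell(\cdot,y)$ is nonnegative, convex and $1$-smooth, and $\mathbb E_{\mathcal D_m}[\Phi^\top\Phi]\preceq\beta I$. The risks
$$f_m(w)=\mathbb E_{\mathcal D_m}\,\ell(\Phi(x)w,y),\qquad F=\frac1M\sum_m f_m$$
are assumed finite. They are convex and $\beta$-smooth. A federation is *interpolating* if $F(w^*)=0$ for some $w^*$.

**One Round.** As in the analysis of [1], mixing takes place at the output. All clients participate and gradients are exact. Given $w=w^{(r)}$, client $m$ obtains $v$ by $K_1$ gradient steps on $f_m$ from $w$. It then sets $u_0=w$ and, for $0\le k<K_2$,
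$$p_k=q\,\Phi u_k+(1-q)\,\Phi v,\qquad u_{k+1}=u_k-\eta\,\mathbb E_{\mathcal D_m}\big[q\,\Phi^\top\nabla\ell(p_k,y)\big].\tag{1}$$
The server averages the models $u_{K_2}$ to get $w^{(r+1)}$.

**Routers.** A router is any rule that supplies the weights $q=q_{r,m,k}(x)\in[0,1]$. It may have any architecture, training rule or regularizer. It has *floor* $a$ if all its weights are at least $a$.

**Definition 3.1 (Critical Floor).** Fix $\eta,\beta,K_1,K_2$. A floor $a$ is *safe* if $\frac1R\sum_{r\le R}F(w^{(r)})\to0$ for every interpolating federation, every initialization and every router with floor $a$. The *critical floor* $a^*$ is the infimum of the safe floors.

## 4 Theoretical Analysis

Logarithms are natural, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For absolute constants $C,T_0$ fixed in Lemma B.3, put
$$a_+(T)=\frac12-\frac{\pi^2}{4\log T}+\frac{C}{\log^2T}\quad(T\ge T_0),\qquad a_+(T)=\frac12\quad(T<T_0).$$
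All proofs are in Appendix B.

**Theorem 4.1 (Convergence above the Threshold).** Let $\eta\le1/(6\beta)$ and let the router have floor $a$. For every federation and every $w^\circ$,
$$\frac1R\sum_{r=1}^RF(w^{(r)})\le A\left(F(w^\circ)+\frac{\|w^{(1)}-w^\circ\|^2}{2\eta K_2R}\right)$$
in each of the following cases.

(a) $\varepsilon:=a-a_+(T)>0$ and $\eta\beta K_2(K_2-1)\le\varepsilon K_1/16$, with $A=\max\{24,\,6T/\varepsilon\}$.

(b) $a\ge0.95$ and $K_2\le K_1$, with $A=35\max\{1,T\}$.

**Theorem 4.2 (Stalling at the Threshold).** Let $\eta\le1/\beta$, let $T$ be sufficiently large, and let $K_2$ be arbitrary. There are an interpolating federation with one client in $\mathbb R^2$, a point $w$, and a number
$$\frac12-\frac{\pi^2}{4\log T}-O\!\left(\frac1{\log^2T}\right)\le q\le\frac12$$
with the following property. Started from $w$ with constant weight $q$, Flow has $w^{(r)}=w$ for all $r$, although $F(w)=\Omega(\beta\|w-w^*\|^2/\log^2T)>0$.

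The same holds for any differentiable router that initially outputs $q$ and is trained by gradient descent on the unregularized mixture loss, as in Algorithm 2 of [1].

**Corollary 4.3 (The Critical Floor).** Let $\eta\le1/(6\beta)$ and let $T$ be sufficiently large. If $\eta\beta K_2(K_2-1)\le K_1/\log^2T$, then
$$a^*=\frac12-\frac{\pi^2}{4\log T}+O\!\left(\frac1{\log^2T}\right).$$
The lower bound holds for every $K_2$, and $a^*\le0.95$ whenever $K_2\le K_1$.

The corollary follows from the two theorems, taking $\varepsilon=16/\log^2T$ in Theorem 4.1(a).

**Discussion.** The condition in the corollary is what we call a short global phase. It always allows $K_2=1$. For $\eta=1/(6\beta)$ it allows $K_2$ of order $\sqrt{K_1}/\log K_1$.

Flow deploys the local model only when $q<1/2$. The weights that both select the local route and carry a worst-case guarantee therefore form a window of width at most $(\pi^2/4+o(1))/\log T$. This window closes as fine-tuning grows. The lower bound uses one constant weight, while the upper bound allows the weight to change with every instance and step.

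Below the threshold, the failure can be worse than a stall.

**Theorem 4.4 (Exponential Divergence).** Let $\eta\le1/\beta$, let $T$ be sufficiently large, and let $K_2$ be arbitrary. There are $\mu>0$, an interpolating federation of two $\mu$-strongly convex clients in $\mathbb R^2$ with $w^*=0$, an initialization $w^{(1)}\neq0$, and
$$\bar q\ge\frac12-\frac{\pi^2/2+o(1)}{\log T}$$
such that, for every constant weight $q\in(0,\bar q)$ and all $r$,
$$\|w^{(r+1)}\|\ge\big(1+\eta\mu\,q(\bar q-q)\big)\,\|w^{(r)}\|.$$

The losses in these two examples are purpose-built. The squared loss has a smaller threshold, but it is still positive.

**Theorem 4.5 (Least Squares).** Consider interpolating federations with scalar outputs and $\ell(p,y)=\frac12(p-y)^2$. Let $K_2=1$ and $a_2=(3-2\sqrt2)/4\approx0.043$.

(a) For every $a>a_2$ there is $c_a>0$ such that, for $\eta\le c_a/\beta$, every $K_1$ and every router with floor $a$,
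$$\frac1R\sum_{r=1}^RF(w^{(r)})\le\frac{\|w^{(1)}-w^*\|^2}{2c_a\eta R}.$$

(b) Let $\eta\le1/\beta$, $\rho=1-(1-\eta\beta)^{K_1}$ and $\delta\in(0,1)$. Suppose that either $0<a<a_2$ and $T$ is large enough in terms of $a$, or $0<a\le\rho^2/108$. Then there are two strongly convex clients in $\mathbb R^2$ and a fixed router $q(x)\ge a$ for which $F(w^{(r)})$ grows exponentially from almost every initialization. On each client, $q(x)=1$ with probability $1-\delta$.

**Discussion.** The second case of (b) covers $K_1=K_2=1$ and $\eta=1/(13\beta)$. This is within the range of the strongly convex bound in Appendix E.3 of [1], with $G=\sigma_\ell=0$ and $B=1$ in the notation of that paper. That bound therefore fails for routers without trainable parameters, which its hypotheses do not exclude. More generally, no average weight below $1$ guarantees convergence for all routers.

## 5 Conclusion

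For convex interpolating problems with a short global phase, Flow is guaranteed to converge above a routing floor of about $\frac12-\frac{\pi^2}{4\log T}$ and can fail below it. As fine-tuning grows, this floor approaches the weight at which the deployed model switches to the local route.

## A Limitations and Future Work

We do not determine $a^*$ for $K_1=K_2$ and large $T$; Corollary 4.3 only brackets it. Our negative results are worst-case. They concern fixed routers and, in Theorem 4.2, routers trained without regularization. The logarithmic regularizer of [1] may push a router out of the failing range, and we make no claim that it does not. We do not treat layer-wise mixing, stochastic gradients or non-convex models.

## B Proofs

### B.1 Basics

Fix a client and a round. Drop the index $m$ and the label $y$, and put $d=w-v$ and $P_k=\mathbb E\,\ell(p_k)$. Nonnegativity and smoothness give $\|\nabla\ell\|^2\le2\ell$ and $\|\nabla f\|^2\le2\beta f$. Hence
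$$f(w)\le2f(z)+\beta\|w-z\|^2\quad\text{for all }z.\tag{2}$$
Let $x_0=w,\dots,x_{K_1}=v$ be the fine-tuning iterates, and define
$$\Delta_k=x_k-x_{k+1},\qquad S=\sum_{k<K_1}k\|\Delta_k\|^2.$$

**Lemma B.1 (Progress of the local model).** If $\eta\le1/\beta$, then for all $z$,
$$2\tau f(v)+\|v-z\|^2+2S\le2\tau f(z)+\|w-z\|^2.\tag{3}$$

*Proof.* Write $g_k=\nabla f(x_k)$. Smooth convexity gives
$$f(x_k)-f(x_{k+1})\ge\eta\langle g_{k+1},g_k\rangle+\frac{\|g_k-g_{k+1}\|^2}{2\beta}\ge\frac\eta2\big(\|g_k\|^2+\|g_{k+1}\|^2\big).$$
Multiplying by $k+1$ and summing over $k<K_1$ yields
$$\sum_k\big(f(x_k)-f(v)\big)\ge\eta\sum_k\big(k+\tfrac12\big)\|g_k\|^2.$$
Substitute this into the sum of the inequalities
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\eta\big(f(x_k)-f(z)\big)+\eta^2\|g_k\|^2.\qquad\square$$

**Lemma B.2 (One global step).** Let $\eta\le1/(6\beta)$, let the router have floor $a>0$, and put $z_k=au_k+(1-a)v$. Then $\|u_{k+1}-u_k\|^2\le2\beta\eta^2P_k$, and for all $z$,
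$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2-2\eta\Big(\tfrac56P_k-\mathbb E[(1-q)\ell(\Phi v)]-f(z)\Big).\tag{4}$$
Moreover, on every instance,
$$\ell(\Phi z_k)\le\ell(p_k)+(1-a/q)\,\ell(\Phi v).\tag{5}$$

*Proof.* Let $g$ be the expectation in (1). By Cauchy–Schwarz, $\|g\|^2\le\beta\,\mathbb E\|\nabla\ell(p_k)\|^2\le2\beta P_k$. With $p'=q\Phi z+(1-q)\Phi v$, convexity gives
$$\langle g,u_k-z\rangle=\mathbb E\langle\nabla\ell(p_k),p_k-p'\rangle\ge P_k-\mathbb E\,\ell(p')\ge P_k-\mathbb E[(1-q)\ell(\Phi v)]-f(z).$$
Expanding the square proves (4). Inequality (5) follows from $\Phi z_k=\frac aqp_k+(1-\frac aq)\Phi v$, convexity and $\ell\ge0$. $\square$

### B.2 Convergence above the Threshold

The next lemma says that fine-tuning cannot go around a point that is too close to the midpoint of $w$ and $v$.

**Lemma B.3 (Cost of a half turn).** There are absolute constants $C,T_0$ for which $a_+(T)\in[0.45,0.5]$ and the following holds. Let $\eta\le1/(6\beta)$, $\varepsilon=a-a_+(T)>0$ and $z_0=aw+(1-a)v$. Then for all $z$,
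$$\tau\big(f(z)-f(v)\big)\ge\frac\varepsilon4\|d\|^2-\frac4\varepsilon\|z-z_0\|^2.$$

*Proof.* If $d=0$, this follows from (3). Otherwise define
$$e=\frac{\tau(f(z)-f(v))}{\|d\|^2},\qquad\xi=\frac{\|z-z_0\|}{\|d\|},\qquad s=\frac S{\|d\|^2}.$$
Since $2\xi\le\varepsilon/4+4\xi^2/\varepsilon$, it suffices to show $e+2\xi\ge\varepsilon/2$. We have
$$\tfrac12\big(\|w-z\|^2-\|v-z\|^2\big)=\big(\tfrac12-a\big)\|d\|^2+\langle d,z_0-z\rangle,$$
so (3) gives
$$e+\xi\ge s+a-\tfrac12.\tag{6}$$
This settles the case $T<T_0$.

Now let $T\ge T_0$ and $\Lambda=\log T$. Because $\frac12-a_+\le3/\Lambda$, (6) also settles the case $a\ge\frac12+3/\Lambda$. In the remaining case, $|a-\frac12|\le3/\Lambda$ and $\varepsilon\le6/\Lambda$. We may therefore assume $e+2\xi<3/\Lambda$. Then $e<3/\Lambda$, and (6) gives $s+\xi\le6/\Lambda$.

*The path is short.* Let $L=\sum_k\|\Delta_k\|$ and $n=\lceil1/(\eta\beta)\rceil$, so that $6\le n\le K_1$. The gradient step is nonexpansive and $f$ is $\beta$-smooth. Hence
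$$(1-\eta\beta)\|\Delta_k\|\le\|\Delta_{k+1}\|\le\|\Delta_k\|.$$
For $k<n$ this gives $\|\Delta_k\|\ge(5/6)^6\|\Delta_0\|\ge\|\Delta_0\|/3$, and so
$$n^2\|\Delta_0\|^2\le22\sum_{k<n}k\|\Delta_k\|^2.$$
In particular $\|\Delta_k\|^2\le S$ for all $k$. Split $L$ at $k=n$, bound the first part by $n\|\Delta_0\|$, and apply Cauchy–Schwarz:
$$L^2\le\Big(22+\sum_{n\le k<K_1}\frac1k\Big)S\le(\Lambda+23)\,S.\tag{7}$$

*The path is long.* Applying (3) to the trajectory that starts at $x_j$ gives
$$\|x_j-z\|^2\ge\|v-z\|^2-2\max\{e,0\}\|d\|^2.$$
On the segment $[x_j,x_{j+1}]$, the squared distance to $z$ is at least its smaller endpoint value minus $\|\Delta_j\|^2/4$. Also $\|v-z\|\ge(a-\xi)\|d\|$. Therefore the whole polygonal path stays at distance at least $(\frac12-O(1/\Lambda))\|d\|$ from $z$. Since $\xi\le6/\Lambda$, the same is true of $z_0$.

The endpoints $w$ and $v$ lie in opposite directions from $z_0$. Radial projection onto a sphere is $1$-Lipschitz outside that sphere, so
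$$L\ge\pi\big(\tfrac12-O(1/\Lambda)\big)\|d\|.$$
With (7), this gives $s\ge\frac{\pi^2}{4\Lambda}-\frac C{\Lambda^2}$ for an absolute constant $C>0$. We use this constant in the definition of $a_+$, and take $T_0$ large enough that $a_+\in[0.45,0.5]$. Now (6) gives $e+\xi\ge\varepsilon$. $\square$

**Proof of Theorem 4.1(a).** By (5), on every instance,
$$\tfrac23\ell(p_k)-(1-q)\ell(\Phi v)\ge\tfrac23\big(\ell(\Phi z_k)-\ell(\Phi v)\big)+\Big(\frac{2a}{3q}+q-1\Big)\ell(\Phi v).$$
The last coefficient is at least $2\sqrt{2a/3}-1\ge\frac1{12}$, because $a\ge0.45$. The resulting bound no longer depends on the router. Taking expectations and using (4),
$$\|u_{k+1}-w^\circ\|^2\le\|u_k-w^\circ\|^2-2\eta\Big(\tfrac16P_k+\tfrac23\big(f(z_k)-f(v)\big)+\tfrac1{12}f(v)-f(w^\circ)\Big).\tag{8}$$
Since $\|z_k-z_0\|\le\|u_k-w\|$, Lemma B.3 gives
$$\tfrac23\big(f(z_k)-f(v)\big)\ge\frac{\varepsilon\|d\|^2}{6\tau}-\frac{8\|u_k-w\|^2}{3\varepsilon\tau}.$$
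By Lemma B.2, $\|u_k-w\|^2\le2\beta\eta^2k\sum_{j<K_2}P_j$. The condition on $K_2$ then yields
$$\sum_{k<K_2}\frac{8\|u_k-w\|^2}{3\varepsilon\tau}\le\frac{8\eta\beta K_2(K_2-1)}{3\varepsilon K_1}\sum_jP_j\le\frac16\sum_jP_j.$$
By (2), $\frac{\varepsilon\|d\|^2}{6\tau}+\frac{f(v)}{12}\ge f(w)/A$. Summing (8) over $k$ therefore gives
$$\|u_{K_2}-w^\circ\|^2\le\|w-w^\circ\|^2-2\eta K_2\big(f(w)/A-f(w^\circ)\big).$$
Average over clients, use convexity of the squared norm, and telescope over rounds. $\square$

**Proof of Theorem 4.1(b).** We may take $a=1-\delta$ with $\delta=1/20$. Put $\alpha=K_2/K_1\le1$, $\bar P=\frac1{K_2}\sum_kP_k$ and $u=u_{K_2}$. Define the Moreau envelope
$$\Psi(x)=\min_z\big\{2\tau f(z)+\|x-z\|^2\big\}.$$
Apply (3) and (2) at the point $z$ that attains $\Psi(w)$. This gives
$$2\tau f(v)\le\Psi(w),\qquad\|d\|^2\le4\Psi(w),\qquad\tau f(w)\le\max\{1,T\}\,\Psi(w).\tag{9}$$
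Summing (4) with $z=v$ gives $\|u_k-v\|^2\le6\Psi(w)$ for all $k$.

Choose $k$ with $P_k\le\bar P$. By (5), $f(z_k)\le\bar P+\delta f(v)$. Also $\|u_k-z_k\|^2\le6\delta^2\Psi(w)$. Summing (4) from step $k$ onward with $z=z_k$, we obtain
$$\begin{aligned}\Psi(u)&\le2\tau f(z_k)+\|u-z_k\|^2\\&\le4\tau f(z_k)+(6\delta^2+\delta)\Psi(w)\le4\tau\bar P+4\delta\Psi(w).\end{aligned}$$
Let $w^+$ be the next global model. Then
$$\Psi(w^+)\le2\Psi(u)+2\|u-w^+\|^2\le8\tau\bar P+8\delta\Psi(w)+2\|u-w^+\|^2.\tag{10}$$
Summing (4) with $z=w^\circ$ gives
$$\|u-w^\circ\|^2\le\|w-w^\circ\|^2-\alpha\big(\tfrac53\tau\bar P-\delta\Psi(w)-2\tau f(w^\circ)\big).\tag{11}$$

Let $\bar\Psi$ be the client average of $\Psi$, and define
$$E_r=\|w^{(r)}-w^\circ\|^2+\tfrac\alpha5\bar\Psi(w^{(r)}).$$
The client average of $\|u-w^\circ\|^2-\|u-w^+\|^2$ equals $\|w^+-w^\circ\|^2$. Adding $\alpha/5$ times (10) to (11) and averaging therefore gives
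$$E_{r+1}\le E_r-0.07\,\alpha\,\bar\Psi(w^{(r)})+2\alpha\tau F(w^\circ).$$
Finally, $E_1\le1.2\|w^{(1)}-w^\circ\|^2+0.4\,\alpha\tau F(w^\circ)$. Telescoping and using (9) proves the bound with constant $240/7<35$. $\square$

### B.3 Stalling and Divergence

Identify $\mathbb R^2$ with $\mathbb C$. Any nonnegative, convex, $\beta$-smooth $f$ on $\mathbb R^2$ is the risk of a client with one instance: take $\Phi=\sqrt\beta I$ and $\ell(p)=f(p/\sqrt\beta)$. Update (1) then reads
$$u_{k+1}=u_k-\eta q\,\nabla f\big(qu_k+(1-q)v\big).$$

For $\nu\ge10$, the function $|x|e^{-\nu\varphi}$ of $x=|x|e^{i\varphi}$ has logarithmic spirals as level curves. Its gradient $\Gamma$ satisfies
$$\Gamma(\varphi)=(1-i\nu)e^{(i-\nu)\varphi},\qquad\Gamma'(\varphi)=i\kappa(\varphi)e^{i\varphi},\qquad\kappa(\varphi)=(1+\nu^2)e^{-\nu\varphi}.$$
If $|\varphi-\varphi'|\le\pi$ and $I$ is the interval between $\varphi$ and $\varphi'$, integration gives
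$$\big\langle\Gamma(\varphi)-\Gamma(\varphi'),e^{i\varphi}\big\rangle=\int_I\kappa(s)\,|\sin(\varphi-s)|\,ds.\tag{12}$$

**Lemma B.4 (Spiral steps).** Let $x_0=1$ and $x_{k+1}=x_k(1-t_k+i\nu t_k)$, where $0\le t_k\le\frac1{10(1+\nu^2)}$. Let $\varphi_k$ be the accumulated argument of $x_k$. Then
$$\tfrac12\nu t_k\le\varphi_{k+1}-\varphi_k\le2\nu t_k,\qquad e^{-(1+\nu^{-2})\varphi_k/\nu}\le|x_k|\le1.$$
If $\varphi_{K_1}=\pi$, then $|x_k|\ge\frac12$ for $k\le K_1$, and $x_{K_1}=-\lambda$ with
$$\frac12-\frac{(1+\nu^{-2})\pi}{4\nu}\le\frac\lambda{1+\lambda}\le\frac12.\tag{13}$$

*Proof.* The increment $\delta_k=\varphi_{k+1}-\varphi_k$ has $\tan\delta_k=\nu t_k/(1-t_k)\le1/\nu$. Hence $\delta_k\le\tan\delta_k\le(1+\nu^{-2})\delta_k$, which gives the first claim. The multiplier $1-t_k+i\nu t_k$ has modulus in $[1-t_k,1]$, and
$$\log(1-t_k)\ge-\frac{t_k}{1-t_k}=-\frac{\tan\delta_k}\nu.$$
This gives the bounds on $|x_k|$. For (13), note that $\lambda/(1+\lambda)$ is a $\frac14$-Lipschitz function of $\log\lambda$. $\square$

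**Proof of Theorem 4.2.**

*The trajectory.* Put $\nu=\frac1\pi\log(T/120)$ and $c_0=\frac\beta{30(1+\nu^2)}$. For $c\in[0,c_0]$, start from $x_0=1$ and define
$$h_k=|x_k|e^{-\nu\varphi_k},\qquad g_k=c(1+h_k)\Gamma(\varphi_k),\qquad x_{k+1}=x_k-\eta g_k.$$
These are spiral steps with $t_k=\eta c(1+h_k)e^{-\nu\varphi_k}/|x_k|$. By induction, Lemma B.4 gives $e^{-\nu\varphi_k}\le|x_k|\le1$. Thus $t_k\le2\eta c_0$, and the lemma continues to apply.

At $c=c_0$ we have
$$e^{\nu\varphi_{k+1}}-e^{\nu\varphi_k}\ge\tfrac12\nu^2t_ke^{\nu\varphi_k}\ge\tfrac12\nu^2\eta c_0\ge\eta\beta/120,$$
so $\varphi_{K_1}\ge\pi$. At $c=0$ we have $\varphi_{K_1}=0$. By continuity, some $c\in(0,c_0]$ has $\varphi_{K_1}=\pi$, and we fix it.

For this $c$, the bounds $|x_k|\ge\frac12$ and $\nu(\varphi_{k+1}-\varphi_k)\le1$ give $e^{\nu\varphi_{k+1}}-e^{\nu\varphi_k}\le16\nu^2\eta c$. Summing yields $T/120-1\le16\nu^2cT/\beta$, so $c=\Omega(\beta/\log^2T)$.

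*The function.* By [19, Corollary 1], finitely many triples $(x_k,g_k,f_k)$ are points, gradients and values of a convex $\beta$-smooth function if and only if
$$f_k-f_j-\langle g_j,x_k-x_j\rangle\ge\frac{\|g_k-g_j\|^2}{2\beta}\quad\text{for all }j,k.\tag{14}$$
We check this for the iterates, with $f_k=c(h_k+h_k^2/2)$, together with the triple $(0,0,0)$.

Take two iterates, and write $\Gamma_k=\Gamma(\varphi_k)$. Since $\langle\Gamma_k,x_k\rangle=h_k$, the left side of (14) equals
$$\tfrac c2(h_k-h_j)^2+c(1+h_j)\langle\Gamma_k-\Gamma_j,x_k\rangle.$$
Let $I\subseteq[0,\pi]$ be the interval between $\varphi_j$ and $\varphi_k$, and let $J=\int_Ie^{-\nu s}ds$. The set $\{s\in I:|\sin(\varphi_k-s)|\le\sigma\}$ has length at most $\pi\sigma$, and $e^{-\nu s}\le1$. Hence
$$\int_Ie^{-\nu s}|\sin(\varphi_k-s)|\,ds\ge\int_0^{J/\pi}(J-\pi\sigma)\,d\sigma=\frac{J^2}{2\pi}.$$
By (12) and $|x_k|\ge\frac12$, the left side of (14) is at least
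$$\tfrac c2(h_k-h_j)^2+\tfrac c{4\pi}(1+h_j)(1+\nu^2)J^2.$$
On the other side,
$$g_k-g_j=c(h_k-h_j)\Gamma_k+c(1+h_j)(\Gamma_k-\Gamma_j),$$
with $|\Gamma_k|^2\le1+\nu^2$ and $|\Gamma_k-\Gamma_j|\le(1+\nu^2)J$. So the right side of (14) is at most
$$\tfrac c{30}(h_k-h_j)^2+\tfrac c{15}(1+h_j)(1+\nu^2)J^2.$$
As $4\pi<15$, (14) holds.

For an iterate and the origin, the two left sides of (14) are $f_k$ and $\langle g_k,x_k\rangle-f_k$. Both are at least $ch_k^2/2$. The right side is at most $\frac c{15}e^{-2\nu\varphi_k}\le\frac{4c}{15}h_k^2$. Thus an interpolant $f$ exists, and it has minimum value $0$ at the origin.

*The stall.* Take $w=1$, so that $f(w)=3c/2$ and $v=-\lambda$. Set $q=\lambda/(1+\lambda)$, which lies in the stated range by (13). Then $qw+(1-q)v=0$, where the gradient of the loss vanishes. By the chain rule, the updates of the global model and of all router parameters vanish too. $\square$

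**Proof of Theorem 4.4.**

*Closing the spiral.* Keep $\kappa$ and $\Gamma$ on $[0,\pi]$. Write
$$Z=\Gamma(0)-\Gamma(\pi)-\tfrac12=(1+e^{-\nu\pi})(1-i\nu)-\tfrac12=|Z|(\sin\psi-i\cos\psi),$$
where $\psi\in(0,\pi/2)$. On $(\pi,2\pi)$ define
$$\kappa=\tfrac14+\kappa_0\mathbf 1_{(\pi,\pi+2\psi)},\qquad\kappa_0=\frac{|Z|^2}{2\operatorname{Re}Z}=O(\nu^2),$$
and extend $\Gamma$ by $\Gamma'=i\kappa e^{i\varphi}$. Then
$$\Gamma(2\pi)-\Gamma(\pi)=\tfrac12+\kappa_0(1-e^{2i\psi})=\tfrac12+Z,$$
so $\Gamma(2\pi)=\Gamma(0)$. Identity (12) still holds.

Put $\omega(\varphi)=\langle\Gamma(\varphi),e^{i\varphi}\rangle$ and $h(x)=|x|\,\omega(\arg x)$. Then $\nabla h=\Gamma$, and $\omega+\omega''=\kappa$ almost everywhere. On $[0,\pi]$ we have $\omega=e^{-\nu\varphi}>0$. On $(\pi,2\pi)$, (12) shows that $\omega(\varphi)$ exceeds both $\langle\Gamma(\pi),e^{i\varphi}\rangle$ and $\langle\Gamma(2\pi),e^{i\varphi}\rangle$. These are negative multiples of each other, so $\omega>0$ there as well.

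In the polar frame, the Hessian of the $C^1$ function $h^2/2$ is almost everywhere
$$\begin{pmatrix}\omega^2&\omega\omega'\\ \omega\omega'&\omega'^2+\omega\kappa\end{pmatrix}.$$
Its determinant $\omega^3\kappa$ is bounded away from zero. Since $\kappa$ and $|\Gamma|$ are $O(\nu^2)$, its trace is at most $C_1\nu^4$ for an absolute constant $C_1\ge20$. Hence $f=ch^2/2$ is strongly convex and $\beta$-smooth for $0<c\le c_1:=\beta/(C_1\nu^4)$.

*The trajectory.* Define $\nu$ by $C_1\nu^2e^{2\pi\nu}=T$, so that $\nu=(1+o(1))\log T/(2\pi)$. Consider spiral steps with $t_k=\eta ce^{-2\nu\varphi_k}$. Lemma B.4 gives
$$e^{2\nu\varphi_{k+1}}-e^{2\nu\varphi_k}\ge\nu^2\eta c,$$
so $\varphi_{K_1}\ge\pi$ at $c=c_1$. By continuity, fix $c$ with $\varphi_{K_1}=\pi$.

All arguments now lie in $[0,\pi]$, so these steps are exactly gradient descent on $f$. By homogeneity, fine-tuning sends every real $w>0$ to $-\lambda w$. Put $\bar q=\lambda/(1+\lambda)$, which satisfies the stated bound by (13). Let $\mu$ be a strong convexity constant of $f$.

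*Divergence.* Give the two clients the risks $f(x)$ and $f(\bar x)$, and let $w>0$ be real. On the first client, $\zeta_k=qu_k+(1-q)v$ follows gradient descent on $f$ with step $\eta q^2$. It starts from
$$\zeta_0=-(1+\lambda)(\bar q-q)\,w<0.$$
Therefore $|\zeta_{K_2}|\le(1-\eta q^2\mu)|\zeta_0|$, and
$$\operatorname{Re}u_{K_2}-w=\frac{\operatorname{Re}(\zeta_{K_2}-\zeta_0)}q\ge\eta\mu\,q(\bar q-q)\,w.$$
The second client returns the complex conjugate of $u_{K_2}$. The next global model is thus $\operatorname{Re}u_{K_2}$, which is again real and positive. Induction from $w^{(1)}=1$ completes the proof. $\square$

### B.4 Least Squares

**Proof of Theorem 4.5.** Translate so that $w^*=0$. For one client, let $H=\mathbb E[\Phi^\top\Phi]$, $U=\Phi w$ and $V=\Phi v$, where $v=(I-\eta H)^{K_1}w$. The client returns $w-\eta g$, where
$$\langle g,w\rangle=\mathbb E\big[qU\big(qU+(1-q)V\big)\big],\qquad\|g\|^2\le\beta\,\mathbb E[U^2+V^2].$$

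(a) For $\eta\le1/\beta$, the matrix $(I-\eta H)^{K_1}$ commutes with $H$ and has spectrum in $[0,1]$. Hence $\mathbb E[V(U-V)]\ge0$.

The condition $a>a_2$ is equivalent to $a+\sqrt a>\frac14$. Choose $s\in(\frac14,a+\sqrt a)$ and write
$$qU\big(qU+(1-q)V\big)=s^2V(U-V)+\Big[q^2U^2+\big(q(1-q)-s^2\big)UV+s^2V^2\Big].$$
The bracket is positive definite exactly when $|s-q|<\sqrt q<s+q$. This holds for all $q\in[a,1]$, because $0\le\sqrt q-q\le\frac14<s<q+\sqrt q$. By compactness, the bracket is at least $c_a(U^2+V^2)$ for some $c_a\in(0,1]$. For $\eta\le c_a/\beta$ we obtain
$$\|w-\eta g\|^2\le\|w\|^2-\eta c_a\,\mathbb E[U^2]=\|w\|^2-2\eta c_af(w).$$
Average over clients and telescope.

(b) Put $\theta_q=1-\rho+\rho q$. We first find $b\in(a,1)$ with
$$\sqrt a\,\big(1+\sqrt{\theta_a}\big)<\sqrt b\,\big(1-\sqrt{\theta_b}\big).\tag{15}$$
If $a\le\rho^2/108$, take $b=\frac13$. The left side is then at most $\rho/\sqrt{27}$, and the right side exceeds that value. In the other case, take $b=\frac14$. At $\rho=1$, (15) reads $a+\sqrt a<\frac14$, which holds because $a<a_2$. Since $\rho\ge1-e^{-T}$, it also holds for all large $T$.

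Give the first client three inputs, each with label $0$, and define $q,X,Y$ on them as follows.

| Probability | $q$ | $X$ | $Y$ |
|---|---|---|---|
| $\delta/2$ | $b$ | $\theta_b^{1/4}$ | $-\theta_b^{-1/4}$ |
| $\delta/2$ | $a$ | $\theta_a^{1/4}$ | $\theta_a^{-1/4}$ |
| $1-\delta$ | $1$ | $0$ | $0$ |

Write $\|\cdot\|_2$ for the $L^2$ norm under this distribution. For $0<\mu\le\beta$, set
$$\Phi=\Big(\frac{\sqrt\mu\,X}{\|X\|_2},\ \frac{\sqrt\beta\,Y}{\|Y\|_2}\Big),\qquad w=\Big(\frac{\|X\|_2}{\sqrt\mu},\ \frac{\|Y\|_2}{\sqrt\beta}\Big)^{\!\top}.$$
Since $\mathbb E[XY]=0$, we have $H=\operatorname{diag}(\mu,\beta)$. Therefore $U=X+Y$ and $V=(1-\eta\mu)^{K_1}X+(1-\rho)Y$. As $\mu\to0$,
$$\langle g,w\rangle\to\mathbb E\big[q(X+Y)(X+\theta_qY)\big]=\frac\delta2\Big(a\big(1+\sqrt{\theta_a}\big)^2-b\big(1-\sqrt{\theta_b}\big)^2\Big),$$
which is negative by (15). Fix $\mu>0$ with $\langle g,w\rangle<0$.

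Give the second client the same probabilities and routing weights, with its features reflected across the line through $w$. The average of the two gradients at $w$ is $\langle g,w\rangle w/\|w\|^2$. The round map is linear, and $w$ is an eigenvector of it with eigenvalue
$$1-\eta\,\frac{\langle g,w\rangle}{\|w\|^2}>1.$$
Every initialization that is not orthogonal to a corresponding left eigenvector grows exponentially. Since $F$ is strongly convex, so does $F(w^{(r)})$. $\square$
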